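# Hybrid GEL Estimators under Heteroskedasticity: A Sharp Limit on First Stage Instrument Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid estimators select instruments in the reduced form, and then run efficient GMM or generalized empirical likelihood (GEL) on the same sample. We determine when the usual second stage inference survives this under heteroskedasticity. The model has one endogenous regressor, strong identification, bounded eighth moments, and $q$ valid instruments with $q^{12}/n\to0$. Consider all rules that ignore the outcome, keep a strong instrument, and tell a zero first stage coefficient from one of size $b_n/\sqrt n$ better than chance, where $1\le b_n\le n^{1/4}$. Such a rule with a uniformly valid t statistic exists if and only if $q=o(b_n^2)$. If $q/b_n^2\to\infty$, every such rule loses root-$n$ consistency in the worst case, and its limiting worst case coverage is at most the sum of its two selection error rates. For consistent thresholding, and for adaptive lasso with orthonormal instruments, we find the exact leading constant of the worst case bias. The failure also occurs at a single fixed distribution. Finally, a rule that does use the outcome gives consistent selection and uniformly valid inference whenever $\log q=o(b_n^2)$.

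JEL Codes: C26, C52, C12.

Keywords: Model Selection, Uniform Inference, Heteroskedasticity, Adaptive Lasso.

## 1 Introduction

Applied researchers often choose instruments by looking at the first stage, and then report second stage standard errors as if no choice had been made. There is a good case for this practice. All candidate instruments are valid, so no selected model is misspecified, and the outcome is never consulted. When one instrument is very strong, mistakes about the marginal ones should be negligible. This paper shows that the case breaks down when the errors are heteroskedastic and the second stage is weighted efficiently.

Caner and Fan (2012) propose this combination for heteroskedastic data. They select instruments by the adaptive lasso of Zou (2006), and then use two step GMM or GEL. Their theory holds the parameters and the number of instruments fixed. Leeb and Pötscher (2005) show that such pointwise theory can be misleading after model selection. Caner and Fan argue from simulations with two instruments that the second stage escapes this criticism, and the densities they display are for homoskedastic errors. The argument of Leeb and Pötscher does not settle the matter, since it works through omitted variable bias and here there is none.

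The later literature is mostly reassuring. Belloni, Chen, Chernozhukov and Hansen (2012), Chernozhukov, Hansen and Spindler (2015), and Kozbur (2020) use a selected first stage fit as the instrument. They obtain normal limits under heteroskedasticity without perfect selection. Recently, Ma, Navjeevan and Salahub (2026) compute the effect of a lasso first stage under homoskedasticity, where it is of second order. The known warnings, such as Hall, Rudebusch and Wilcox (1996) and Bi, Kang and Taylor (2020), concern screening when identification itself is in doubt. As far as we know, a first order failure under strong identification has not been established.

We obtain four results for one endogenous regressor and $q^{12}/n\to0$. The main one applies to every rule that ignores the outcome and keeps a strong instrument. If the rule can detect coefficients of size $b_n/\sqrt n$ and $q/b_n^2\to\infty$, its t statistic diverges at least at rate $\sqrt q/b_n$ in the worst case. This rate is exact, and it yields a necessary and sufficient condition for valid inference. Any fixed amount of heteroskedasticity and endogeneity is enough for the failure.

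Second, for consistent thresholding, and for adaptive lasso with orthonormal instruments, the worst case bias of the t statistic as $q\to\infty$ is asymptotic to

$$\rho\cdot\frac{\sigma_{\max}-\sigma_{\min}}{\sigma_{\max}+\sigma_{\min}}\cdot\sqrt{\frac{2q}{\pi}}.$$

Here $\rho$ bounds the correlation of the two errors, and $\sigma_{\min},\sigma_{\max}$ bound the conditional standard deviation of the structural error. The same theorem proves the immunity suggested by Caner and Fan when errors are homoskedastic. Third, we give one fixed distribution at which the hybrid t statistic diverges as more instruments are used. Fourth, we give a rule that selects consistently at nearly the usual signal level and leaves conventional intervals uniformly valid. When $q\to\infty$, the first result shows that any such rule has to use the outcome.

Several ingredients are known. Cragg (1983) and Breusch, Qian, Schmidt and Wyhowski (1999) show that instruments with no first stage role can matter under efficient weighting. Berk, Brown, Buja, Zhang and Zhao (2013) and Bachoc, Blanchard and Neuvial (2018) obtain square root growth of t statistics when regressors are searched with the outcome in view. The covariance matrix in our Section 3 has the shape of their design. Our remedy combines the orthogonalized Jacobian of Moreira (2003) and Kleibergen (2005) with randomized selection, as in Tian and Taylor (2018) and Ma, Wang and Wu (2023).

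Section 2 sets up the model. Section 3 treats all first stage rules, and Section 4 treats adaptive lasso. Section 5 gives the new algorithm. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\phi,\Phi$ for the standard normal density and distribution function. For $A\subset\{1,\dots,q\}$, $\mathbb R^A$ is the space of vectors supported on $A$, and $v_A$ is $v$ with its other entries set to zero. $M_A^{-1}$ is the inverse of the $A\times A$ block of $M$, padded with zeros.

## 2 The Reduced Form and Instrument Selection

The model is

$$y_i=\beta x_i+\epsilon_i,\qquad x_i=z_i'\gamma+\nu_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i$ is scalar and $z_i$ is $q\times1$. Let $X,Z$ be the stacked data. Fix constants $\kappa\ge1$, $0<\rho<1$ and $L\ge3000\kappa^4$.

**Assumptions.**

1. The observations are iid, $|\beta|\le1$, $q=q_n\ge2$, and $q^{12}/n\to0$.
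2. $E(\epsilon|z)=E(\nu|z)=0$, $1\le E(\epsilon^2|z)\le\kappa$, $E(\nu^2|z)\ge1/L$, and $|\mathrm{Corr}(\epsilon,\nu|z)|\le\rho$.
3. The eigenvalues of $Q=Ezz'$ are at least $1/L$. Also $E\epsilon^8$, $E\nu^8$ and $E(v'z)^8$ are at most $L$ for all unit vectors $v$.
4. $1/L\le\|\gamma\|\le L$.

Let $\mathcal P_n$ be the set of these distributions. A statement holds *uniformly* if it holds along every sequence $P_n\in\mathcal P_n$. The constant $\kappa$ measures heteroskedasticity, and $\kappa=1$ is the homoskedastic case. Assumption 4 is strong identification. Fixed $q$ is allowed.

A selection rule is *blind* if the selected set $\hat A$ is a function of $(X,Z,U)$, where $U$ is an optional randomization independent of the data. Every method that works only with the reduced form is blind, however it is tuned.

Let $\tilde\gamma$ be the least squares estimator, and set $m=\sqrt n\tilde\gamma$ and $\mu=\sqrt n\gamma$. The *threshold rule* is

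$$\hat A=\{j:|m_j|>c_n\}.\tag{2}$$

Adaptive lasso selects the support of the minimizer of

$$\|X-Z\gamma\|^2+\lambda_n\sum_{j=1}^q\frac{|\gamma_j|}{|\tilde\gamma_j|^\tau},\qquad\lambda_n=2c_n^{1+\tau}n^{(1-\tau)/2},\quad0<\tau\le1.\tag{3}$$

In this parametrization, the condition that Caner and Fan use to eliminate irrelevant instruments is $c_n\to\infty$.

**Lemma 1.** *Under Assumptions 1-4, if $Q=I$ and $1\le c_n\le n^{1/4}$, then (2) and (3) select the same set with probability approaching one, uniformly.*

### 2.1 Second Stage Regression

Let $\psi_i(\alpha)=z_i(y_i-\alpha x_i)$. Write $\bar\psi(\alpha)$, $\hat\Omega(\alpha)$, $\hat\Gamma$ and $\hat Q$ for the sample means of $\psi_i(\alpha)$, $\psi_i(\alpha)\psi_i(\alpha)'$, $z_ix_i$ and $z_iz_i'$. As in Newey and Smith (2004), the GEL estimator with instrument set $A$ is

$$\hat\beta_A=\arg\min_{|\alpha|\le2}S_A(\alpha),\qquad S_A(\alpha)=\sup_{v\in\mathbb R^A}\frac1n\sum_{i=1}^n\{F(v'\psi_i(\alpha))-F(0)\}.$$

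The function $F$ is concave on an open interval containing zero and three times continuously differentiable near zero, with $F'(0)=F''(0)=-1$. The supremum is over those $v$ for which all terms are defined. This covers empirical likelihood, exponential tilting and continuous updating. All our results also hold for two step GMM, started from two stage least squares (TSLS) on $A$. The usual t statistic is

$$T_A=\sqrt{n\hat I_A}\,(\hat\beta_A-\beta),\qquad\hat I_A=\hat\Gamma'\hat\Omega(\hat\beta_A)_A^{-1}\hat\Gamma.$$

The hybrid estimator is $\hat\beta_{\hat A}$. Define $\Gamma=Q\gamma$, $\Omega=E\epsilon^2zz'$, $G=n^{-1/2}\sum_iz_i\epsilon_i$, and

$$h_A=\Omega_A^{-1}\Gamma,\qquad I_A=\Gamma'h_A,\qquad t_A(G)=h_A'G/\sqrt{I_A}.\tag{4}$$

Call $A$ *strong* if $\|\Gamma_A\|\ge1/(2L^2)$.

**Lemma 2.** *Under Assumptions 1-4, $I_A$ lies between two positive constants for all strong $A$. Uniformly,*

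$$\max_{A\text{ strong}}\big\{|T_A-t_A(G)|+|\hat I_A-I_A|\big\}\xrightarrow{p}0.$$

So GEL with all instruments gives uniformly valid inference. TSLS after selection by (2), with $1\le c_n\le n^{1/4}$, is also uniformly asymptotically normal. This agrees with Belloni et al. (2012), and the Appendix gives the short proof. The problems below arise only when selection and efficient weighting are combined.

## 3 Asymptotic Bias of Every First Stage Rule

We judge a rule by its behavior in a simple reduced form:

$$z\sim N(0,I_q)\text{ and }\nu\sim N(0,1)\text{ independent},\qquad\gamma_1=1,\qquad\mu_2,\dots,\mu_q\in[0,b_n].\tag{5}$$

The first instrument is strong, and the first stage F statistic is of order $n/q$. A blind rule has *selectivity $\delta$ at level $b_n$* if $P(1\in\hat A)\to1$ uniformly over (5), and

$$\liminf_{n\to\infty}\ \inf\big\{P_{\mu_j=b_n}(j\in\hat A)-P_{\mu_j=0}(j\in\hat A)\big\}=\delta.$$

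The infimum is over $j\ge2$ and over the other coefficients in (5). Thus $1-\delta$ is the worst case sum of the false inclusion and false exclusion rates for a single instrument. For example, (2) and (3) have selectivity one at level $2c_n$ when $c_n\to\infty$ and $c_n\le n^{1/4}$.

To complete the model, let $\omega\sim N(0,1)$ be independent of $(z,\nu)$, and let $u$ be a unit vector with $u_1=0$. Set

$$\epsilon=\rho\nu+\sqrt{\sigma^2(z)-\rho^2}\,\omega,\qquad\sigma^2(z)=a\Big\{1+\frac\pi2\theta\,\mathrm{sgn}(z_1u'z)\Big\},\tag{6}$$

where $a=(\kappa+1)/2$ and $|\theta|\le\bar\theta=\frac2\pi\frac{\kappa-1}{\kappa+1}$. Unless stated otherwise, $\theta=\bar\theta$ and $u=(0,1,\dots,1)'/\sqrt{q-1}$. For $b_n\le n^{1/4}$ and large $n$, these distributions belong to $\mathcal P_n$. Put $c_0=\rho\bar\theta/\sqrt a$.

**Theorem 1.** *Let Assumptions 1-4 hold with $\kappa>1$, and let $1\le b_n\le n^{1/4}$.*

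*(i) Suppose $q/b_n^2\to\infty$. Take any blind rule with selectivity $\delta>0$ at level $b_n$. In the model (5)-(6), for every $p\in(0,\delta)$,*

$$\liminf_{n\to\infty}\ \sup_\mu P\Big(T_{\hat A}\le-p\,c_0\frac{\sqrt q}{b_n}\Big)\ge\frac{\delta-p}{1-p}.$$

*Consequently, for every critical value $K<\infty$,*

$$\limsup_{n\to\infty}\ \inf_\mu P(|T_{\hat A}|\le K)\le1-\delta.\tag{7}$$

*(ii) Let $U\sim N(0,I_q)$ and $1\le s_n\le b_n$. The blind rule $\hat A=\{j:|m_j+s_nU_j|>b_n/2\}$ has positive selectivity at level $b_n$, and selectivity one if $s_n/b_n\to0$. Uniformly over $\mathcal P_n$,*

$$T_{\hat A}=N_n+O_p(\sqrt q/s_n)+o_p(1),\qquad N_n\sim N(0,1).$$

**Corollary 1.** *Let Assumptions 1-4 hold with $\kappa>1$, and let $1\le b_n\le n^{1/4}$. A blind rule with positive selectivity at level $b_n$ and with $T_{\hat A}\xrightarrow{d}N(0,1)$ uniformly exists if and only if $q/b_n^2\to0$. In that case its selectivity can be taken to be one.*

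By Lemma 2, $\sqrt n(\hat\beta_{\hat A}-\beta)$ diverges together with $T_{\hat A}$. So in case (i) the estimator is not uniformly root-$n$ consistent, and no standard error of order $n^{-1/2}$ repairs the interval. If the selection error rates vanish, the worst case coverage tends to zero. For a rule that detects signals at the BIC order $b_n\asymp\sqrt{\log n}$, this happens once $q/\log n\to\infty$.

Both bounds in (i) are sharp. Part (ii) with $s_n=b_n$ attains the order $\sqrt q/b_n$. For (7), let $b_n\to\infty$, threshold at $b_n/2$ with probability $\delta$, and otherwise keep all instruments. This rule has selectivity $\delta$, and its limiting coverage is at least $(1-\delta)(2\Phi(K)-1)$.

The source of the bias can be seen from the weights. TSLS gives a marginal instrument a weight of order $b_n/\sqrt n$. Efficient weighting also uses its moment as a control variate for the moment of the strong instrument. That weight is of order $\theta/\sqrt q$, even when $\gamma_j=0$. Selection favors instruments with positive first stage noise, and endogeneity passes this noise to their moments. We show that this shifts the average moment by order $1/b_n$, whatever the rule. Summing over the instruments gives $\sqrt q/b_n$.

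The growth condition on $q$ does not limit part (i) much. Any number of further instruments that are independent of the model may be appended, even more than $n$. If the rule discards all of them with probability approaching one, they are simply part of $U$. The theorem also covers selection on a subsample followed by estimation on the full sample. It does not cover estimation on a separate sample.

## 4 The Worst Case Bias of Adaptive Lasso

A deterministic threshold is more sensitive to noise than the rule in Theorem 1(ii), and we can find its worst case exactly. Let

$$\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 2.** *Let Assumptions 1-4 hold, with $c_n^2/\log q\to\infty$ and $c_n\le n^{1/4}$. Let $\hat A$ be the threshold rule, or adaptive lasso with $\mathcal P_n$ restricted to $Q=I$.*

*(i) Along every sequence $P_n\in\mathcal P_n$ we can write $T_{\hat A}=N_n+\Delta_n+o_p(1)$, where $N_n\sim N(0,1)$ and*

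$$(E\Delta_n^2)^{1/2}\le\eta\big(\rho\sqrt{2q/\pi}+3\big)+o(1).$$

*(ii) If $q\to\infty$, there is a sequence $P_n\in\mathcal P_n$ with $Q=I$ along which*

$$T_{\hat A}/\sqrt q\xrightarrow{p}-\rho\,\eta\sqrt{2/\pi}.$$

When $\kappa=1$, part (i) gives uniform normality. So the homoskedastic simulations of Caner and Fan reflect a general fact.

When $\kappa>1$, uniform normality fails already for $q=2$. In the model (5)-(6) with $\mu_2=c_n$, equation (14) in the Appendix shows that the limit law has mean $-c_0/\sqrt{2\pi(1-\bar\theta^2)}$. Since $q$ may grow arbitrarily slowly in part (ii), the limiting worst case coverage for fixed $q$ tends to zero as $q$ increases. The constant does not involve $c_n$, so a heavier penalty within the stated range does not help.

These worst cases move with the sample size. The next result shows that fixed parameters give no protection once the list of instruments grows.

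**Theorem 3.** *Let $\kappa>1$. Let $z_1,z_2,\dots$ and $\nu$ be independent standard normal variables, and let*

$$x=\sum_{j\ge1}j^{-7}z_j+\nu.$$

*Define $\epsilon$ by (6), where $u$ is the unit sequence with $u_1=0$ and $u_j$ a positive multiple of $j^{-2/3}$ for $j\ge2$. Apply (2) or (3) to the first $q=\lfloor n^{1/13}\rfloor$ instruments, with $2\le c_n=O(\log n)$. Then*

$$P(T_{\hat A}\le-n^{1/50})\to1.$$

This is one distribution, with rapidly decaying first stage coefficients. TSLS on the same selected instruments is asymptotically normal, and so is GEL on all $q$ instruments. The coverage of the hybrid interval tends to zero.

## 5 Algorithm and the Choice of the Tuning Parameter

Theorem 1 shows that sharp selection and conventional inference can be combined only if the rule uses $y$. The algorithm below uses it to remove the part of the first stage noise that is correlated with the structural moments.

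**Orthogonalized Selection Algorithm**

1. Compute TSLS with all instruments. Call it $\tilde\beta$, with residuals $\tilde\epsilon_i$. Let $\tilde\nu_i$ be the reduced form residuals.
2. Set $\hat\Sigma=n^{-1}\sum_i\tilde\epsilon_i\tilde\nu_iz_iz_i'$ and $\hat H=\hat Q^{-1}\hat\Sigma\,\hat\Omega(\tilde\beta)^{-1}$.
3. Draw one $U\sim N(0,1)$, and set $\beta^\circ=\tilde\beta+\sqrt{b_n/n}\,U$.
4. Set $m^\circ=m-\sqrt n\,\hat H\bar\psi(\beta^\circ)$ and $\hat A=\{j:|m_j^\circ|>b_n/2\}$.
5. Run GEL or two step GMM on the full sample with the instruments in $\hat A$, and report the usual standard error.

**Theorem 4.** *Let Assumptions 1-4 hold, with $b_n^2/\log q\to\infty$ and $b_n\le n^{1/4}$. The following hold uniformly over $\mathcal P_n$.*

*(i) With probability approaching one, $\hat A$ contains every $j$ with $|\gamma_j|\ge b_n/\sqrt n$ and no $j$ with $\gamma_j=0$.*

*(ii) $T_{\hat A}\xrightarrow{d}N(0,1)$.*

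The choice $b_n=\log n$ is allowed for every $q$ in Assumption 1. For fixed $q$ and fixed parameters, part (i) gives the same oracle property as the original hybrid estimator. In the range $\log q\ll b_n^2\ll q$ with $\kappa>1$, every blind rule with property (i) has worst case coverage tending to zero. This algorithm has nominal coverage there.

Step 4 would remove all first order dependence on the moments if $\beta$ were known. Estimating $\beta$ brings back dependence in one direction, and the single draw in Step 3 masks it. The theorem concerns validity. Under heteroskedasticity, dropping an instrument with $\gamma_j=0$ can still cost efficiency.

## 6 Conclusion

With homoskedastic errors and strong identification, consistent thresholding of the first stage does not affect second stage inference to first order. With heteroskedastic errors, a rule that ignores the outcome can preserve conventional GMM and GEL inference only if it gives up on coefficients of order $\sqrt{q/n}$ and smaller. Using the structural residuals removes this barrier. Our positive results need $q^{12}/n\to0$, and the exact constant for adaptive lasso needs orthonormal instruments. A remedy with more instruments than observations remains open.

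## REFERENCES

Bachoc, F., G. Blanchard and P. Neuvial (2018): "On the Post Selection Inference Constant under Restricted Isometry Properties," *Electronic Journal of Statistics* 12, 3736-3757.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012): "Sparse Models and Methods for Optimal Instruments with an Application to Eminent Domain," *Econometrica* 80, 2369-2429.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013): "Valid Post-Selection Inference," *Annals of Statistics* 41, 802-837.

Bi, N., H. Kang and J. Taylor (2020): "Inferring Treatment Effects After Testing Instrument Strength in Linear Models," arXiv:2003.06723.

Breusch, T., H. Qian, P. Schmidt and D. Wyhowski (1999): "Redundancy of Moment Conditions," *Journal of Econometrics* 91, 89-111.

Caffarelli, L. (2000): "Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities," *Communications in Mathematical Physics* 214, 547-563.

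Caner, M. and Q. Fan (2012): "Hybrid Generalized Empirical Likelihood Estimators: Instrument Selection with Adaptive Lasso," Working Paper.

Chernozhukov, V., C. Hansen and M. Spindler (2015): "Post-Selection and Post-Regularization Inference in Linear Models with Many Controls and Instruments," *American Economic Review* 105, 486-490.

Cragg, J. (1983): "More Efficient Estimation in the Presence of Heteroscedasticity of Unknown Form," *Econometrica* 51, 751-763.

Hall, A., G. Rudebusch and D. Wilcox (1996): "Judging Instrument Relevance in Instrumental Variables Estimation," *International Economic Review* 37, 283-298.

Kipnis, A. and J. Duchi (2022): "Mean Estimation from One-Bit Measurements," *IEEE Transactions on Information Theory* 68, 6276-6296.

Kleibergen, F. (2005): "Testing Parameters in GMM without Assuming that They Are Identified," *Econometrica* 73, 1103-1123.

Kozbur, D. (2020): "Analysis of Testing-Based Forward Model Selection," *Econometrica* 88, 2147-2173.

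Leeb, H. and B. Pötscher (2005): "Model Selection and Inference: Facts and Fiction," *Econometric Theory* 21, 21-59.

Ma, X., J. Wang and C. Wu (2023): "Breaking the Winner's Curse in Mendelian Randomization: Rerandomized Inverse Variance Weighted Estimator," *Annals of Statistics* 51, 211-232.

Ma, Y., M. Navjeevan and B. Salahub (2026): "Choosing the Dictionary and Penalty for IV-LASSO," arXiv:2609.07033.

Moreira, M. (2003): "A Conditional Likelihood Ratio Test for Structural Models," *Econometrica* 71, 1027-1048.

Newey, W. and R. Smith (2004): "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica* 72, 219-255.

Pollard, D. (2002): *A User's Guide to Measure Theoretic Probability*, Cambridge University Press.

Prékopa, A. (1973): "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum* 34, 335-343.

Tian, X. and J. Taylor (2018): "Selective Inference with a Randomized Response," *Annals of Statistics* 46, 679-710.

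Zou, H. (2006): "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association* 101, 1418-1429.

## APPENDIX

We work along an arbitrary sequence $P_n\in\mathcal P_n$, and enlarge the probability space when needed. All arguments also apply along subsequences. $C$ denotes constants that do not depend on $n$. We abbreviate "with probability approaching one" as w.p.a.1.

Let $\Sigma=E\epsilon\nu zz'$, $V=Q^{-1}E(\nu^2zz')Q^{-1}$ and $\Omega(\alpha)=E\hat\Omega(\alpha)$. The eigenvalues of $Q$, $\Omega$ and $V$ lie in $[1/C,C]$, and $\|\Omega(\alpha)-\Omega\|\le C|\alpha-\beta|$ for $|\alpha|\le2$. Also $E\|z\|^8\le Lq^4$ and $E\sup_{|\alpha|\le2}\|\psi_i(\alpha)\|^4\le Cq^2$. With $\|\cdot\|_F$ the Frobenius norm, Markov's inequality gives

$$\begin{gathered}\|\hat Q-Q\|_F+\sup_{|\alpha|\le2}\|\hat\Omega(\alpha)-\Omega(\alpha)\|=O_p(q/\sqrt n),\qquad\|\hat\Gamma-\Gamma\|=O_p(\sqrt{q/n}),\\\|G\|+\|m-\mu\|=O_p(\sqrt q),\qquad\max_i\sup_{|\alpha|\le2}\|\psi_i(\alpha)\|=O_p(n^{1/4}q^{1/2}).\end{gathered}\tag{8}$$

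These bounds pass to all subvectors and principal submatrices at once. Since $\Gamma_A'\gamma_A=\gamma'Q\gamma-\Gamma'\gamma_{A^c}$, a set $A$ is strong whenever $\|\gamma_{A^c}\|$ is small enough.

**Lemma A.1.** *There is a centered Gaussian pair $(g,\xi)$, independent of $U$, with $\mathrm{Var}(g)=\Omega$, $\mathrm{Var}(\xi)=V$ and $\mathrm{Cov}(\xi,g)=Q^{-1}\Sigma$, such that*

$$\|G-g\|+\|m-\mu-\xi\|=o_p(1/q).$$

**Proof.** We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Take a sum of independent centered $k$-vectors whose norms have third moments adding to $D$. For each $t>0$, the sum is within $3t$ of a Gaussian vector with the same covariance, except with probability at most $CB(1+|\log B|/k)$, where $B=Dk/t^3$.

Apply this to $n^{-1/2}\sum_i(z_i\epsilon_i,Q^{-1}z_i\nu_i)$. Here $k=2q$ and $D\le Cq^{3/2}/\sqrt n$. The choice $t=q^{-1}(q^{11}/n)^{1/12}$ gives $B\le C(q^{11}/n)^{1/4}\to0$. Replacing $Q^{-1}$ by $\hat Q^{-1}$ adds $O_p(q^{3/2}/\sqrt n)=o_p(1/q)$. **Q.E.D.**

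We record three consequences.

(a) Suppose the $q$ coordinates of a random vector have uniformly bounded densities. By a union bound, w.p.a.1 none of them is within $o_p(1/q)$ of a given nonrandom threshold. So perturbations of that size do not change the thresholded set, w.p.a.1.

(b) Put $W=\Omega^{-1/2}g$ and $\zeta=V^{-1/2}\xi$. Assumption 2 and the Cauchy-Schwarz inequality give $\|\mathrm{Cov}(W,\zeta)\|\le\rho$.

(c) Let $\ell_A=\Omega^{1/2}h_A/\sqrt{I_A}$, which is a unit vector. If $I_A=0$, let $\ell_A$ be the first basis vector $e_1$. If $\hat A$ is strong w.p.a.1, Lemma 2 gives $T_{\hat A}=\ell_{\hat A}'W+o_p(1)$.

**Proof of Lemma 1.** Write $c=c_n$ and $w_j=c^{1+\tau}/|m_j|^\tau$. After multiplication by $\sqrt n$, the adaptive lasso estimator $\hat m$ minimizes

$$(v-m)'\hat Q(v-m)+2\sum_jw_j|v_j|.$$

Note that $w_j<c$ when $|m_j|>c$, and $w_j>c$ when $|m_j|<c$. Compare $\hat m$ with $v_j=m_j1\{|m_j|>c\}$. When the eigenvalues of $\hat Q$ lie in $[1/2,2]$, this gives

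$$\tfrac12\|\hat m-m\|^2\le2c^2q+2c\sqrt q\,\|\hat m-m\|,$$

so $\|\hat m-m\|\le5c\sqrt q$. Then $r=(\hat Q-I)(\hat m-m)$ has norm $O_p(cq^{3/2}/\sqrt n)=o_p(1/q)$.

By the first order conditions, $\hat m_j\ne0$ if and only if $|m_j-r_j|>w_j$. So the two rules can disagree at $j$ only if $\big||m_j|-c\big|\le\|r\|$. Lemma A.1 and (a) finish the proof. **Q.E.D.**

**Proof of Lemma 2.** The bounds on $I_A$ follow from those on $\Omega$ and $\Gamma_A$. All remainders below are uniform over strong $A$. Put $d_n=\sqrt{q\log n/n}$ and $r_n=\sqrt{q/n}\,\log n$. For $\|v\|\le r_n$ and $|\alpha|\le2$, (8) gives $\max_i|v'\psi_i(\alpha)|=o_p(1)$. Taylor's theorem yields

$$\frac1n\sum_i\{F(v'\psi_i(\alpha))-F(0)\}=-v'\bar\psi(\alpha)-\tfrac12v'\hat\Omega(\alpha)v+o_p(1/n).\tag{9}$$

Indeed, the remainder is at most $C\max_i|v'\psi_i(\alpha)|\,v'\hat\Omega(\alpha)v=O_p(q^2n^{-5/4}\log^3n)$.

Write $s=\sqrt n(\alpha-\beta)$, so that $\sqrt n\,\bar\psi(\alpha)=G-s\hat\Gamma$. First let $|\alpha-\beta|\le d_n$. Then $\|\bar\psi(\alpha)\|=o_p(r_n)$. Hence w.p.a.1 the quadratic in (9) has its maximum over $\mathbb R^A$ inside the ball of radius $r_n$, and the left side of (9) is negative on the boundary of that ball. By concavity, the supremum in $S_A$ may be restricted to the ball. Using (8),

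$$\begin{aligned}2nS_A(\alpha)&=(G-s\Gamma)'\Omega_A^{-1}(G-s\Gamma)+o_p(1)\\&=G'\Omega_A^{-1}G-t_A(G)^2+\big(s\sqrt{I_A}-t_A(G)\big)^2+o_p(1).\end{aligned}\tag{10}$$

In particular $nS_A(\beta)=O_p(q)$.

Next let $|\alpha-\beta|>d_n$. Then $\|\bar\psi(\alpha)_A\|\ge d_n/(3L^2)$ w.p.a.1. In (9), take $v$ in the direction of $-\bar\psi(\alpha)_A$, with length a small constant times $d_n$. This gives $nS_A(\alpha)\ge q\log n/C$ w.p.a.1. So the minimizer is within $d_n$ of $\beta$.

The quadratic in (10) is minimized at $s=O_p(\sqrt q)$, which lies in this range. Therefore $\sqrt{nI_A}(\hat\beta_A-\beta)=t_A(G)+o_p(1)$. Finally, $\hat I_A-I_A=O_p(q/\sqrt n+d_n)=o_p(q^{-1/2})$, which proves the lemma for GEL.

For two step GMM, (8) shows that the TSLS step has error $O_p(\sqrt{q/n})$. The explicit GMM formula then gives $\sqrt n(\hat\beta_A-\beta)=h_A'G/I_A+O_p(q^{3/2}/\sqrt n)$, and the conclusion follows in the same way. **Q.E.D.**

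**TSLS after selection.** Let $\hat A$ be given by (2). The TSLS weight vector $\hat Q_{\hat A}^{-1}\hat Q\tilde\gamma$ is the $\hat Q$-projection of $\tilde\gamma$ on $\mathbb R^{\hat A}$. Since $\|\tilde\gamma_{\hat A^c}\|\le c_n\sqrt{q/n}$, it is within $O_p(c_n\sqrt{q/n})$ of $\gamma$. Since $c_nq/\sqrt n\to0$, the scaled estimation error is $\gamma'G/\gamma'Q\gamma+o_p(1)$.

**Efficient weights in the model (6).** Let $z$ be standard normal. Since $E|z_1|\,E|u'z|=2/\pi$,

$$\Omega=a\{I+\theta(e_1u'+ue_1')\}.$$

Suppose $\gamma_1=1$, $\sum_{j\ge2}|\gamma_j|\le1/2$ and $1\in A$. Solving (4) gives $ah_{A,1}=k_A$ and $ah_{A,j}=\gamma_j-\theta k_Au_j$ for the other $j\in A$, where

$$k_A=\frac{1-\theta u_A'\gamma}{1-\theta^2\|u_A\|^2}\in[1/2,3].$$

Hence

$$a\,h_A'G=k_A(G_1-\theta u_A'G)+\gamma_{A\setminus\{1\}}'G.\tag{11}$$

In (5) with $b_n\le n^{1/4}$, we have $\|\gamma-e_1\|\,\|G\|=O_p(b_nq/\sqrt n)=o_p(1)$. So, simultaneously for all $A$ containing 1,

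$$T_A=\frac{G_1-\theta u_A'G}{\sqrt{a(1-\theta^2\|u_A\|^2)}}+o_p(1).\tag{12}$$

**Proof of Theorem 1.** Write $b=b_n$ and $k=q-1$.

(i) *Step 1: reduction to a Gaussian experiment.* The rule is an arbitrary function of the first stage data, so we need an approximation in total variation in place of Lemma A.1.

Let $R$ collect $Z$, the reduced form residuals, and $U$. Its law does not depend on $\mu$, and $\hat A$ is a function of $(m,R)$. Given $R$, we have $m-\mu\sim N(0,\hat Q^{-1})$. Also $G=\rho\hat Q(m-\mu)+J$, where $J$ given $(m,R)$ is centered normal with covariance $n^{-1}\sum_i(\sigma^2(z_i)-\rho^2)z_iz_i'$.

These two covariance matrices converge in Frobenius norm to $I$ and $\Omega-\rho^2I$. The latter has eigenvalues at least $1-\rho^2$. By Pinsker's inequality, we change the joint law by $o(1)$ in total variation, uniformly in $\mu$, if we assume that

$$m=\mu+\xi,\qquad\xi\sim N(0,I),\qquad J\sim N(0,\Omega-\rho^2I),\qquad\xi,J,R\text{ independent}.\tag{13}$$

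We do so. The selectivity is unchanged, and (12) becomes

$$T_{\hat A}=t_\theta+o_p(1),\qquad t_\theta=\frac{\rho(\xi_1-\theta S)+J_1-\theta u_{\hat A}'J}{\sqrt{a(1-\theta^2\|u_{\hat A}\|^2)}},\qquad S=\frac1{\sqrt k}\sum_{j\in\hat A,\,j\ge2}\xi_j.\tag{14}$$

Because the rule is blind, $J$ is independent of $\hat A$. So the terms in $J$ have conditional mean zero and bounded variance. On the event $S\ge0$, we get $T_{\hat A}\le-c_0S+O_p(1)$.

*Step 2: an identity for the selected noise.* Draw $\mu_2,\dots,\mu_q$ independently and uniformly from $[0,b]$. The remainders above are uniform in $\mu$, so they keep their orders under this prior. Each $m_j$, $j\ge2$, has density $f(x)=\{\Phi(x)-\Phi(x-b)\}/b$. Direct integration gives

$$E(\xi_j|m,R)=\chi_b(m_j)-\chi_0(m_j),\qquad\chi_s(x)=\frac{\phi(x-s)}{bf(x)}.$$

Given $(m,R)$, the set $\hat A$ is known and the $\xi_j$ are independent. So $\bar S=E(S|m,R)$ satisfies $E(S-\bar S)^2\le1$. With all sums over $j\ge2$,

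$$\sqrt k\,\bar S=\sum_j\chi_b(m_j)-D,\qquad D=\sum_{j\in\hat A}\chi_0(m_j)+\sum_{j\notin\hat A}\chi_b(m_j)\ge0.\tag{15}$$

Now $b\chi_s(m_j)$ is the likelihood ratio for fixing $\mu_j=s$, while the other coefficients keep their prior. Therefore

$$ED=\frac1b\sum_j\big\{P(j\in\hat A\mid\mu_j=0)+P(j\notin\hat A\mid\mu_j=b)\big\}\le(1-\delta+o(1))\frac kb.\tag{16}$$

The first sum in (15) does not involve the rule, and its mean is $k/b$. Since $b\ge1$, we have $\Phi(x+b)-\Phi(x)\ge\phi(x)e^{-|x|-1/2}$. Hence

$$E\chi_0(m_j)^2=E\chi_b(m_j)^2=\frac1b\int\frac{\phi(x)^2}{\Phi(x+b)-\Phi(x)}\,dx\le\frac Cb.\tag{17}$$

*Step 3: conclusion.* Since $k/b\to\infty$, (17) gives $\sum_j\chi_b(m_j)=(1+o_p(1))k/b$. Take $p<p'<1$. By (16) and Markov's inequality, the event $D\le(1-p')k/b$ has probability at least $(\delta-p')/(1-p')-o(1)$.

On this event $S\ge(p'-o_p(1))\sqrt k/b$, because $\sqrt k/b\to\infty$. So $T_{\hat A}\le-pc_0\sqrt q/b$ there, outside a set of vanishing probability. A supremum over $\mu$ is at least the prior average. Letting $p'\downarrow p$ proves the first claim, and letting $p\downarrow0$ proves (7).

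(ii) In the model (5), the rule keeps instrument 1 w.p.a.1. By (13), its selectivity is the lower limit of

$$P(|\sqrt vN|\le1/2)-P(|1+\sqrt vN|\le1/2),\qquad v=(1+s_n^2)/b^2\in(0,2],$$

where $N\sim N(0,1)$. This expression is positive and continuous in $v$, and it tends to one as $v\to0$. This proves the claims on selectivity.

For general $P_n$, take $\xi$ from Lemma A.1 and put $Y=\xi+s_nU$. By (a), $\hat A$ equals $\bar A=\{j:|\mu_j+Y_j|>b/2\}$ w.p.a.1. Also $\|\mu_{\bar A^c}\|\le b\sqrt q/2+\|Y\|=o_p(\sqrt n)$, so $\bar A$ is strong w.p.a.1. By (c),

$$T_{\hat A}=\ell_{\bar A}'\{W-E(W|Y)\}+\ell_{\bar A}'E(W|Y)+o_p(1).$$

The covariance matrix of $E(W|Y)$ has norm at most $\min(\rho^2,C/s_n^2)$. So the second term is $O_p(\sqrt q/s_n)$. Given $Y$, the first term is centered normal with positive variance $1-O(s_n^{-2})$. Dividing it by its conditional standard deviation defines $N_n$. **Q.E.D.**

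**Proof of Corollary 1.** If $q/b_n^2\to0$, use Theorem 1(ii) with $s_n=(b_n\sqrt q)^{1/2}$.

Otherwise, suppose that a rule with selectivity $\delta>0$ has a uniformly normal t statistic. Along a subsequence, $k/b_n^2$ tends to infinity or to a positive constant. The first case contradicts (7) for large $K$.

In the second case, use the prior of Step 2. By (15)-(17), $ES\ge(\delta-o(1))\sqrt k/b_n$ is bounded away from zero, and $ES^2$ is bounded. So $t_\theta$ has a bounded second moment for each $|\theta|\le\bar\theta$. Uniform normality then forces $Et_\theta\to0$.

However, the law of $(\xi,\hat A)$ does not depend on $\theta$. For $0<\theta\le\bar\theta$, (14) therefore gives

$$Et_{-\theta}-Et_\theta=\frac{2\rho\theta}{\sqrt a}\,E\frac S{\sqrt{1-\theta^2\|u_{\hat A}\|^2}}\ge\frac{2\rho\theta}{\sqrt a}\big(ES-\theta^2E|S|\big).$$

For small fixed $\theta$, this is bounded away from zero. That is a contradiction. **Q.E.D.**

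The next lemma bounds what $q$ threshold comparisons can reveal about a Gaussian vector, whatever their correlation. The factor $2/\pi$ is familiar from one-bit estimation with independent observations; see Kipnis and Duchi (2022).

**Lemma A.2.** *Let $\zeta$ be a standard Gaussian vector, and let $\mathcal F$ be generated by $q$ events of the form $\{\zeta\in H\}$, with $H$ a half-space. Then $E\|E(\zeta|\mathcal F)\|^2\le2q/\pi$, and $\mathrm{Var}(v'\zeta|\mathcal F)\le\|v\|^2$ for all $v$.*

**Proof.** Condition on $\zeta$ lying in a convex set of positive probability, and fix a unit vector $v$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the conditional density of $v'\zeta$ is $\phi$ times a log-concave function. For such a density, the increasing map $\Psi$ that carries $N\sim N(0,1)$ to it is 1-Lipschitz (Caffarelli, 2000). The cells of $\mathcal F$ are convex, so this proves the variance bound.

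Let $B$ be any event with conditional probability $p=1-\Phi(t)\in(0,1)$. Under the conditional law,

$$\mathrm{Cov}(v'\zeta,1_B)\le\mathrm{Cov}(\Psi(N),1\{N>t\})\le\mathrm{Cov}(N,1\{N>t\})=\phi(t).$$

The first inequality holds because an upper tail maximizes the covariance among events of probability $p$. The second holds because $x-\Psi(x)$ is nondecreasing.

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$. This is the same as $\phi(t)^2\le(2/\pi)p(1-p)$. Maximizing over $v$, we obtain

$$\|\mathrm{Cov}(\zeta,1_B)\|^2/\{p(1-p)\}\le2/\pi.\tag{18}$$

Now reveal the $q$ events one at a time. The conditional means of $\zeta$ form a martingale that starts at zero. Before each step we condition on a convex set, and the conditional mean square of the increment is the left side of (18). Summing over the orthogonal increments proves the lemma. **Q.E.D.**

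**Proof of Theorem 2.** By Lemma 1 it is enough to treat the threshold rule. Since $c_n^2/\log q\to\infty$, we have $\max_j|\xi_j|<c_n$ w.p.a.1. Take $\mathrm{sgn}(0)=1$. By (a), $\hat A$ equals

$$\bar A=\{j:|\mu_j|>2c_n\}\cup\{j:\mathrm{sgn}(\mu_j)(\mu_j+\xi_j)>c_n\}$$

w.p.a.1. Observing $\bar A$ is the same as observing at most $q$ half-space events in $\zeta$. Every possible value $A$ of $\bar A$ satisfies $\|\gamma_{A^c}\|\le2c_n\sqrt{q/n}$. So (c) gives $T_{\hat A}=\ell_{\bar A}'W+o_p(1)$.

(i) We first show that all these $\ell_A$ lie in one spherical cap. Let $d_1$ and $d_2$ be the unit vectors along $\Omega^{-1/2}\Gamma$ and $\Omega^{1/2}\gamma$. The matrix $B=Q^{-1/2}\Omega Q^{-1/2}$ has eigenvalues in $[1,\kappa]$. With $v=Q^{1/2}\gamma$, Kantorovich's inequality gives

$$d_1'd_2=\frac{\|v\|^2}{\sqrt{v'Bv\;v'B^{-1}v}}\ge\frac{2\sqrt\kappa}{1+\kappa}.$$

Let $\Pi_A$ be the orthogonal projection on $\Omega^{1/2}\mathbb R^A$. Then $\ell_A=\Pi_Ad_1/\|\Pi_Ad_1\|$, and $\|d_2-\Pi_Ad_2\|\le\iota_n=Cc_n\sqrt{q/n}$. Therefore

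$$(\ell_A'd_1)(\ell_A'd_2)=d_2'\Pi_Ad_1\ge d_1'd_2-\iota_n,$$

and both factors are positive for large $n$. Let $d$ be the unit vector along $d_1+d_2$. Then $\ell_A'd>0$, and the inequality of arithmetic and geometric means gives

$$1-(\ell_A'd)^2\le1-\frac{2(d_1'd_2-\iota_n)}{1+d_1'd_2}\le\eta^2+2\iota_n=:\eta_n^2.\tag{19}$$

Put $M=E(W|\bar A)$. We can write $W=\mathrm{Cov}(W,\zeta)\zeta+W^*$, with $W^*$ independent of $\zeta$. Lemma A.2 and (b) then give

$$E\|M\|^2\le2\rho^2q/\pi,\qquad\mathrm{Var}(v'W|\bar A)\le\|v\|^2\text{ for all }v.$$

Set $N_n=d'W$ and $\ell=\ell_{\bar A}$. Then $\Delta_n=(\ell-d)'W$ can be written as

$$\Delta_n=(\ell-d)'(W-M)+(\ell'd-1)\,d'M+\{\ell-(\ell'd)d\}'M.$$

By (19), the three terms have $L^2$ norms at most $\sqrt2\,\eta_n$, $\eta_n^2$ and $\eta_n\rho\sqrt{2q/\pi}$. Since $q\iota_n\to0$, replacing $\eta_n$ by $\eta$ changes the total by $o(1)$. This proves (i).

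(ii) Let $k=q-1$ and $u=(0,1,\dots,1)'/\sqrt k$. Let $\Lambda_1$ and $\Lambda_2$ be the orthogonal projections on $e_1+u$ and $e_1-u$, and let $\Lambda_3=I-\Lambda_1-\Lambda_2$.

Each observation falls in one of three groups with equal probability. In group $l$, let $z\sim N(0,3\Lambda_l)$. Let $\sigma^2$ equal $\kappa$, $1$ and $\sqrt\kappa$ in groups 1, 2 and 3. The group is almost surely determined by $z$. With $\nu,\omega$ independent standard normal and independent of $z$, set

$$\epsilon=\sigma\big(\rho\nu+\sqrt{1-\rho^2}\,\omega\big),\qquad\gamma_1=1,\qquad\mu_2=\dots=\mu_q=c_n.$$

Assumptions 2-4 hold for large $n$. We have $Q=V=I$, $\Omega=\kappa\Lambda_1+\Lambda_2+\sqrt\kappa\Lambda_3$ and $\Sigma=\rho\Omega^{1/2}$. Hence $\mathrm{Cov}(W,\xi)=\rho I$. Also $\bar A=\{1\}\cup A_+$, where $A_+=\{j\ge2:\xi_j>0\}$. Replacing $\Gamma$ by $e_1$ changes $t_{\bar A}(g)$ by $O_p(c_nq/\sqrt n)=o_p(1)$.

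Let $p=|A_+|/k$, which tends to $1/2$ in probability. Let $r$ be the vector with $r_1=0$ and

$$r_j=\frac{1\{j\in A_+\}-p}{\sqrt{kp(1-p)}},\qquad j\ge2.$$

The vectors $e_1,u,r$ are orthonormal. On their span, $\Omega$ acts as

$$\begin{pmatrix}(\kappa+1)/2&(\kappa-1)/2&0\\(\kappa-1)/2&(\kappa+1)/2&0\\0&0&\sqrt\kappa\end{pmatrix}.$$

By permutation symmetry, $h_{\bar A}$ is constant on $A_+$. So it lies in the span of $e_1$ and $\sqrt p\,u+\sqrt{1-p}\,r$, and its three coordinates are continuous functions of $p$.

At $p=1/2$, $h_{\bar A}$ is a positive multiple of $h=e_1-\eta(u+r)$. Indeed, $(u+r)'\Omega h=0$ and $e_1'\Omega h=h'\Omega h=\sqrt\kappa$. Now $g_1$ and $u'g$ are $O_p(1)$, and $r'g=\kappa^{1/4}r'W$. Therefore

$$T_{\hat A}=-(\eta+o_p(1))\,r'W+O_p(1).$$

Since $r$ is a function of $\xi$, we have $r'W=\rho\,r'\xi+O_p(1)$. By the law of large numbers, $r'\xi/\sqrt k\xrightarrow{p}2E\max(\xi_2,0)=\sqrt{2/\pi}$. **Q.E.D.**

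**Proof of Theorem 3.** With the first $q$ instruments, the reduced form error is $\nu+\sum_{j>q}j^{-7}z_j$. It is independent of these instruments and has variance $1+O(1/n)$. Its conditional covariance with $\epsilon$ is $\rho$. So Assumptions 1-4 hold for large $n$, and (11) holds with $u$ truncated to $q$ coordinates.

Rescaling $\xi$ in Lemma A.1 to be standard normal changes it by $o_p(1/q)$. We can then write $g=\rho_n\xi+J$, where $\rho_n\to\rho$, and $J$ is independent of $\xi$ with bounded covariance. By Lemma 1 and (a), w.p.a.1 the set $\hat A$ equals $\bar A=\{j:|\mu_j+\xi_j|>c_n\}$ and contains 1. Since $\sum_j|\gamma_j||g_j|=O_p(1)$, Lemma 2 and (11) give

$$T_{\hat A}=-K_nS+O_p(1),\qquad S=\sum_{j=2}^qu_j\xi_j1\{|\mu_j+\xi_j|>c_n\},$$

where $K_n$ lies between two positive constants w.p.a.1.

The terms of $S$ are independent, so $\mathrm{Var}(S)\le1$. Also

$$ES=\sum_{j=2}^qu_j\{\phi(c_n-\mu_j)-\phi(c_n+\mu_j)\},$$

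and every term is nonnegative.

Put $j_n=(\sqrt n/c_n)^{1/7}$, which is $o(q)$. For $j_n\le j\le j_n\{1+1/(7c_n)\}$, we have $c_n-1\le\mu_j\le c_n$. For these $j$, the expression in braces is at least $\phi(1)-\phi(3)$, and $u_j\ge j_n^{-2/3}/C$. Hence, for large $n$,

$$ES\ge\frac{j_n^{1/3}}{Cc_n}\ge\frac{n^{1/42}}{C\log^2n}.$$

Chebyshev's inequality completes the proof. **Q.E.D.**

**Proof of Theorem 4.** Let $H=Q^{-1}\Sigma\Omega^{-1}$ and $Y=\gamma'g/\gamma'Q\gamma$. Then $\|H\|\le C$ and $Y=O_p(1)$. By (8) and Lemma A.1,

$$\sqrt n(\tilde\beta-\beta)=\tilde\gamma'G/\tilde\gamma'\hat Q\tilde\gamma=Y+o_p(1/q).$$

Substitute $\tilde\epsilon_i=\epsilon_i-x_i(\tilde\beta-\beta)$ and $\tilde\nu_i=\nu_i-z_i'(\tilde\gamma-\gamma)$ in $\hat\Sigma$. The sample mean of $\epsilon_i\nu_iz_iz_i'$ is within $O_p(q/\sqrt n)$ of $\Sigma$. The largest remaining term is bounded by

$$\|\tilde\gamma-\gamma\|\,\frac1n\sum_i\|z_i\|^3|\epsilon_i|=O_p(q^2/\sqrt n).$$

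So $\|\hat H-H\|=O_p(q^2/\sqrt n)$. Next,

$$\sqrt n\,\bar\psi(\beta^\circ)=g-\Gamma(Y+\sqrt{b_n}\,U)+o_p(1/q),$$

and this vector has norm $O_p(n^{1/8})$. Since $q^3n^{-3/8}\to0$, we obtain

$$m^\circ=\mu+\xi^*+H\Gamma(Y+\sqrt{b_n}\,U)+o_p(1/q),\qquad\xi^*=\xi-Hg.\tag{20}$$

It follows that $\max_j|m_j^\circ-\mu_j|=O_p(\sqrt{\log q}+\sqrt{b_n})=o_p(b_n)$. This proves (i). It also gives $\|\gamma_{\hat A^c}\|\le b_n\sqrt{q/n}$ w.p.a.1, so $\hat A$ is strong w.p.a.1.

By the choice of $H$, the Gaussian vector $\xi^*$ is independent of $(g,U)$. By (b), its covariance is at least $(1-\rho^2)V$. So (a) applies, and w.p.a.1 $\hat A$ equals the set $\bar A$ obtained by thresholding (20) without its remainder. By (c), $T_{\hat A}=\ell_{\bar A}'W+o_p(1)$.

Given $(g,\xi^*)$, the laws of $Y+\sqrt{b_n}\,U$ and $\sqrt{b_n}\,U$ are within $|Y|/\sqrt{b_n}$ in total variation. Since $b_n\to\infty$, deleting $Y$ from (20) changes the joint law of $(\bar A,W)$ by $o(1)$ in total variation. After the deletion, $\bar A$ is a function of $(\xi^*,U)$ and so is independent of $W$. Then $\ell_{\bar A}'W$ is exactly standard normal. This proves (ii). **Q.E.D.**
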